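# Open Loop Planning by Analytic Continuation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study open-loop planning with $K$ actions, a discount factor $\gamma$ and a budget of $n$ simulated steps. When $\gamma\sqrt K>1$, the minimax simple regret is known to decay like $n^{-\log(1/\gamma)/\log K}$, as it does for deterministic systems. We determine how randomness in the transitions changes this rate. For every class of environments specified by a noise model on a single transition, with no assumption on the state space, we obtain the exact minimax exponent. It is the value of an extremal problem for analytic $K\times K$ matrix functions. One agent attains it on all these classes, without knowing the noise or seeing the states. We then characterize the noise models under which planning is strictly easier than in the deterministic case. For controlled diffusions with time step $\Delta$, the exponent rises from order $\Delta$ to order $1/\log(1/\Delta)$, and the budget needed for a plan of fixed accuracy becomes polynomial in $1/\Delta$.

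## 1 Introduction

An agent must choose an action from a set $A$ of size $K\ge2$. Beforehand it may simulate $n$ steps of the environment, divided into episodes that all begin at the current state (Figure 1). This is the open-loop planning problem of Bubeck and Munos (2010), with the underlying states made explicit. For $a\in A^h$, let $\mu(a)$ be the mean of the $h$-th reward when $a$ is played. For $c\in A$ set

$$V(c)=\sup_{a\in A^\infty:\,a_1=c}\ \sum_{t\ge1}\gamma^t\mu(a_{1:t}),\qquad V=\max_{c\in A}V(c).$$

The **simple regret** of the recommendation $a(n)$ is $r_n=V-V(a(n))$.

> **Planning with hidden states.**
>
> Known: $K$, $\gamma\in(0,1)$ and $n$. Unknown: a standard Borel state space, an initial state $x_0$, transition laws $p(\cdot|x,a)$, and reward laws $\nu(x,a)$ on $[0,1]$.
>
> At step $t$ of an episode:
>
> (1) The agent picks $a_t\in A$, possibly at random, and observes $Y_t\sim\nu(x_{t-1},a_t)$.
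>
> (2) The hidden state moves to $x_t\sim p(\cdot|x_{t-1},a_t)$.
>
> (3) The agent continues, or begins a new episode at $x_0$.
>
> After at most $n$ steps in all, the agent recommends $a(n)\in A$.

Figure 1: The planning protocol.

Bubeck and Munos showed that, up to logarithms, the minimax regret is $n^{-\alpha_0}$, where

$$\alpha_0=\min\Big(\frac12,\ \frac{\log1/\gamma}{\log K}\Big).$$

For $\gamma\sqrt K>1$ this is also the rate of deterministic planning (Hren and Munos, 2008), and they concluded that randomness does not make planning harder. Their worst case, however, uses deterministic transitions: each action sequence leads to its own state and has to be tried separately. It does not tell us the cost of planning for a system whose transitions really are random. The rate also degenerates on finely discretized physical models, such as the biochemical process that motivated their work. With time step $\Delta$ one has $\gamma=e^{-\beta\Delta}$, so the budget is exponential in $1/\Delta$.

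To specify how random the transitions are, we use channels. A *channel* $W=(W_a)_{a\in A}$ is a family of probability laws on a standard Borel space. Let $\mathcal W$ be any set of channels. An environment belongs to $\mathcal E(\mathcal W)$ if, for every state $x$, there are $W\in\mathcal W$ and a Markov kernel $M_x$ such that

$$p(\cdot|x,a)=\int M_x(\cdot|w)\,W_a(dw)\qquad\text{for all }a\in A. \tag{1}$$

Thus the action affects the next state only through the output of a channel in $\mathcal W$; this is garbling in the sense of Blackwell (1953). The states, the kernels $M_x$ and the rewards are arbitrary. Here are four examples.

- *No assumption.* If $W_a$ is the point mass at $a$, every environment satisfies (1).
- *Slipping.* With probability $\eta$, the action is replaced by a uniform one before the transition.
- *Bounded influence.* Take all channels with $|W_a(S)-W_b(S)|\le\delta$ for all $a,b,S$. This gives all environments in which changing one action moves the law of the next state by at most $\delta$ in total variation. Jiang et al. (2016) and Farias et al. (2022) study assumptions of this kind.
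- *Controlled diffusions.* Given vectors $(u_a)_{a\in A}$, the channel $W_a=\mathcal N(\sqrt\Delta\,u_a,I)$ covers all Euler schemes $x_t=x_{t-1}+\Delta\,k(x_{t-1})+\Sigma(x_{t-1})(\Delta u_{a_t}+\sqrt\Delta\,\xi_t)$. Here $\xi_t$ is standard Gaussian, $k$ and $\Sigma$ are merely measurable, and the state has any dimension.

Our main contribution is the minimax exponent of $\mathcal E(\mathcal W)$ for every $\mathcal W$. Although the relevant planning depth grows with $n$, the exponent is given by a formula that involves one transition only. It is attained by a new strategy, OLAC (Open Loop Analytic Continuation), which infers the values of sequences it has never played from the rewards of random sequences. We also find exactly when the exponent exceeds $\alpha_0$. For $\gamma\sqrt K>1$, any positive slipping probability suffices, whereas bounded influence helps if and only if $\delta<1/2$. To our knowledge, the exponent was previously known only in the first example.

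**Outline.** Section 2 defines the exponent, states the lower bound and evaluates the exponent. Section 3 presents OLAC and the main result. Section 4 relates these results to earlier work and lists what remains open. The proofs are in the Appendix.

**Notations.** Throughout, we assume that actions can have an effect: there are $W^0\in\mathcal W$ and a set $S$ such that $\omega_a=W^0_a(S)$ satisfies $d:=\max_a\omega_a-\min_a\omega_a>0$. The basis vectors of $\mathbb C^A$ are $e_a$, and row $b$ of a matrix $F$ is $F_b$. Integrals with no measure indicated are taken against the uniform probability on the unit circle, and pointwise statements on the circle hold almost everywhere.

We write $\mathcal H$ for the algebra of bounded analytic functions on the unit disc, identified with their boundary values. We write $\mathcal H^{A\times A}$ for matrices with entries in $\mathcal H$. We use three classical facts (Rudin, 1987, Chapter 17).

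- **(H1)** A bounded measurable $\phi$ on the circle is in $\mathcal H$ if and only if $\int z^k\phi=0$ for all $k\ge1$. In that case $\int\phi=\phi(0)$.
- **(H2)** For every bounded measurable real $u$ there is $\phi$ with $\phi,1/\phi\in\mathcal H$, $|\phi|=e^u$ and $\phi(0)=e^{\int u}$. It is called the *outer function* of modulus $e^u$.
- **(H3)** If $\phi\in\mathcal H$ is not identically zero, then $\log|\phi|$ is integrable and $\log|\phi(0)|\le\int\log|\phi|$.

## 2 Minimax optimality

The noise model enters our results only through the seminorm

$$N(v)=\sup_{W\in\mathcal W}\ \sup_{|f|\le1}\Big|\sum_{a}v_a\int f\,dW_a\Big|,\qquad v\in\mathbb C^A,$$

where $f$ is complex and measurable. It satisfies $|\sum_av_a|\le N(v)\le\sum_a|v_a|$. For $F\in\mathbb C^{A\times A}$ put

$$\|F\|_0=\max_bN(F_b),\qquad \|F\|_1=\inf_P\max_b\Big(\sum_a\frac{|F_{ba}|^2}{P_a}\Big)^{1/2},$$

where $P$ ranges over probability vectors with positive entries. The first quantity will control a bias, and the second a standard deviation.

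For $\theta\in(0,1)$, split the circle into the arc $\Gamma_1=\{e^{2\pi is}:0\le s<\theta\}$ and its complement $\Gamma_0$. Define

$$\Lambda(\theta)=\inf_{F\in\mathcal H^{A\times A},\ F(0)=I}\ \exp\Big(\int_{\Gamma_0}\log\|F\|_0+\int_{\Gamma_1}\log\|F\|_1\Big), \tag{2}$$

$$\alpha=\alpha(\mathcal W)=\tfrac12\sup\{\theta\in(0,1):\gamma\Lambda(\theta)\le1\}. \tag{3}$$

The constant function $F=I$ gives $\Lambda(\theta)\le K^{\theta/2}$, and hence $\alpha_0\le\alpha\le1/2$. One may read $\Lambda(\theta)^{2/\theta}$ as the effective number of actions under the noise.

### 2.1 Minimax lower bound

**Theorem 1** *For every $\alpha'>\alpha$ there is $C>0$ such that, for every $n$ and every agent,*

$$\sup_{\mathcal E(\mathcal W)}\mathbb Er_n\ge Cn^{-\alpha'}.$$

*This remains true for agents that observe the states they visit.*

Section 3 provides the matching upper bound. We first describe how $\alpha$ behaves.

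### 2.2 When noise helps

If $\gamma\sqrt K\le1$, then $\alpha=\alpha_0=1/2$. Otherwise the comparison is decided by the number

$$c_{\mathcal W}=\min\{N(v):\max_a|v_a|=1\}\in[0,1].$$

**Theorem 2** *Let $\gamma\sqrt K>1$. Then $\alpha>\alpha_0$ if and only if $c_{\mathcal W}<1$. Moreover, if $c_{\mathcal W}>0$,*

$$\alpha\le\frac{\log1/\gamma+\log1/c_{\mathcal W}}{\log K+2\log1/c_{\mathcal W}}<\frac12 .$$

Without noise, $c_{\mathcal W}=1$ and we recover the exponent of Bubeck and Munos.

For slipping with $0<\eta<1$, the laws $W_a$ are linearly independent, so $c_{\mathcal W}>0$. If $v=e_b-t\sum_{a\ne b}e_a$ with $t>0$ small, then $\sum_av_aW_a$ is a positive measure of mass less than one. Hence $c_{\mathcal W}<1$ and $\alpha_0<\alpha<1/2$.

For bounded influence, $c_{\mathcal W}=\min(1,2\delta)$. The vectors $e_a$ and $e_a-e_b$ give the upper bound. For the lower bound take $f(w)=w$ and outputs $\pm1$, with mean $\min(1,2\delta)$ under one action and mean $0$ under the others. So the exponent leaves its deterministic value exactly when $\delta$ falls below $1/2$.

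**Remark 1** *A useful family of competitors in (2) is*

$$F_b=(1-\tau)P+\tau e_b,\qquad\text{for which}\qquad\sum_a\frac{|F_{ba}|^2}{P_a}=1+|\tau|^2\Big(\frac1{P_b}-1\Big), \tag{4}$$

*where $\tau\in\mathcal H$ and $\tau(0)=1$. Under bounded influence, $\|F\|_0\le1+2\delta|\tau|$. Take $P$ uniform, and $\tau$ outer with modulus $\sigma$ on $\Gamma_1$ and $\sigma^{-\theta/(1-\theta)}$ on $\Gamma_0$. Then $\log\Lambda(\theta)\le K\sigma^2/2+2\delta\sigma^{-\theta/(1-\theta)}$ for all $\sigma>0$. Thus $\alpha\to1/2$ as $\delta\to0$, for any fixed $K$ and $\gamma$.*

### 2.3 Controlled diffusions

**Theorem 3** *Let $\mathcal W$ consist of the channel $W_a=\mathcal N(\sqrt\Delta\,u_a,I)$, and let $\gamma=e^{-\beta\Delta}$ with $\beta>0$. Let $R>0$ be the radius of the smallest Euclidean ball containing all the $u_a$. As $\Delta\to0$,*

$$\alpha=(1+o(1))\,\frac{\log(1+4\beta/R^2)}{2\log1/\Delta}.$$

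For comparison, $\alpha_0=\beta\Delta/\log K$. The number of actions does not appear in the leading term of $\alpha$.

## 3 OLAC (Open Loop Analytic Continuation)

Fix a sequence $b\in A^h$ and a stochastic matrix $F$. Replace each action $b_t$, $t<h$, by a draw from the row $F_{b_t}$. The mean of the $h$-th reward is then a polynomial in the entries of $F$, equal to $\mu(b)$ at $F=I$.

This polynomial also makes sense for complex $F$, where we know two things about it. The noise bounds its modulus by $\|F\|_0^{h-1}$. Importance sampling estimates it, for all $b$ at once, with standard deviation of order $\|F\|_1^{h-1}$ per episode. OLAC writes $\mu(b)$ as a weighted average of the polynomial over the boundary of an analytic disc centered at $I$. It estimates the part of the average that comes from $\Gamma_1$ and discards the rest.

### 3.1 The OLAC algorithm

A *$(\theta,\lambda)$-design* for $\mathcal W$ is a function $F\in\mathcal H^{A\times A}$ with $F(0)=I$, together with a measurable family $P(z)$, $z\in\Gamma_1$, of positive probability vectors, such that for all $b\in A$

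$$N(F_b(z))\le\lambda\ \text{ on }\Gamma_0,\qquad\sum_a\frac{|F_{ba}(z)|^2}{P_a(z)}\le\lambda^2\ \text{ on }\Gamma_1. \tag{5}$$

One exists whenever $\lambda>\Lambda(\theta)$ (Lemma 6). Figure 2 gives the algorithm. It combines episodes by the median of means (Nemirovsky and Yudin, 1983).

> **Open Loop Analytic Continuation**, with a $(\theta,\lambda)$-design $(F,P)$.
>
> Let $H=\lceil\log n/\log(1/\gamma)\rceil$, $J=\lceil8\log(2nK^H)\rceil$ and $m=\lfloor n/(JH^2)\rfloor$. Let $\phi$ be the outer function of modulus $m^{-\theta/2}$ on $\Gamma_0$ and $m^{(1-\theta)/2}$ on $\Gamma_1$.
>
> For each $h=1,\dots,H$, run $J$ groups of $m$ episodes of length $h$. In each episode:
>
> (1) Draw $z$ uniformly from $\Gamma_1$. Draw $a_1,\dots,a_{h-1}$ independently from $P(z)$, and $a_h$ uniformly. Play this sequence.
>
> (2) For each $b\in A^h$, record
> $$Z(b)=\theta\,\mathrm{Re}\Big[\phi(z)\prod_{t<h}\frac{F_{b_ta_t}(z)}{P_{a_t}(z)}\Big]\,K\mathbb 1\{a_h=b_h\}\,Y_h .$$
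>
> Let $\widehat\mu(b)$ be a median of the $J$ group averages of $Z(b)$. Choose a plan $\widehat b\in A^H$ maximizing $\sum_{h\le H}\gamma^h\widehat\mu(\widehat b_{1:h})$, and return its first action.

Figure 2: Open Loop Analytic Continuation.

### 3.2 Main result

Our guarantee covers the whole plan. Its *loss* $\ell_n=V-\sum_{h\le H}\gamma^h\mu(\widehat b_{1:h})$ is at least $r_n$.

**Theorem 4** *Let $n\ge2$ be such that $m\ge1$. With a $(\theta,\lambda)$-design for $\mathcal W$, OLAC satisfies, on every environment of $\mathcal E(\mathcal W)$,*

$$\mathbb E\ell_n\le6\sqrt K\,m^{-\theta/2}\sum_{h=1}^H\gamma^h\lambda^{h-1}+\frac2{(1-\gamma)n}.$$

**Theorem 5 (Main Result)** *For every $\mathcal W$, with $\alpha$ defined by (2) and (3),*

$$\inf_{\text{agents}}\ \sup_{\mathcal E(\mathcal W)}\mathbb Er_n=n^{-\alpha+o(1)}.$$

*With a suitable design, OLAC has regret $O(n^{-\alpha}(\log n)^{5/2})$, where the constant depends only on $K$ and $\gamma$. Moreover, a single agent that is given only $K$, $\gamma$ and $n$ has worst-case regret $n^{-\alpha(\mathcal W)+o(1)}$ on every class $\mathcal E(\mathcal W)$.*

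**Remark 2** *Consider the diffusions of Theorem 3, and fix $s>0$ with $R^2(e^s-1)<2\beta$. By (9) below, for small $\Delta$ there is a design with $\theta=s/\log(1/\Delta)$ and $\lambda=\gamma^{-1/2}$. Theorem 4 gives $(1-\gamma)\mathbb E\ell_n\le12\sqrt K\,m^{-\theta/2}+2/n$. So a plan of normalized loss $\varepsilon\le1/2$ costs*

$$n=(1/\Delta)^{O(\log1/\varepsilon)}$$

*steps, in any state dimension. Enumerating the tree to the corresponding depth costs $(1/\varepsilon)^{\log K/(\beta\Delta)}$.*

**Remark 3** *The same episodes also evaluate closed-loop policies. Let $\Pi$ be a finite set of deterministic policies, each a function of what has been observed of the states so far. In step (2), let $b_t$ be the action that the policy would choose on the simulated history. Lemma 7 is proved in this generality. With $J=\lceil8\log(nH|\Pi|)\rceil$, the bound of Theorem 4 therefore holds for the loss relative to the best policy in $\Pi$.*

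**Remark 4** *Only simulated steps are counted. Finding $\widehat b$ by enumeration examines $K^H$ sequences, so we claim no saving in arithmetic operations.*

## 4 Discussion

**Comparison with optimistic planning:** The bounds for OLOP (Bubeck and Munos, 2010), KL-OLOP (Leurent and Maillard, 2019) and PlaT$\gamma$POOS (Bartlett et al., 2019) improve on $n^{-\alpha_0}$ when few sequences are near-optimal. Noise does not imply this property, and OLOP itself gains nothing from noise in the worst case.

To see this, let $h$ be the least integer with $K^{h-1}\ge n$. Pass the first action through $W^0$ and ignore the later ones. Let every reward be $1$, except that the reward at depth $h+1$ indicates whether the output fell in $S$. In a second environment it indicates the complement. Before each episode, every first action $c$ has an unvisited continuation of depth $h$, along which the upper confidence bounds of OLOP do not decrease. The largest B-value below $c$ thus depends only on how often $c$ was played. With lexicographic tie-breaking, OLOP recommends the same action in both environments, and the two regrets sum to $d\gamma^{h+1}$. Its worst-case regret on every class $\mathcal E(\mathcal W)$ is therefore $\Omega(n^{-\log(1/\gamma)/\log K})$.

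**Comparison with planning in regular MDPs:** Belomestny (2026) also asks when noise makes planning easier, and obtains exact exponents for estimating the optimal closed-loop value. There the states lie in a cube of fixed dimension, the rewards are known and Lipschitz, the transitions are regular in the state, and any state may be queried. The gain comes from sharing information between nearby states. Our assumption concerns only the dependence on the action, and no state need be observed. Neither result implies the other.

**Comparison with off-policy evaluation:** Kearns et al. (2000) evaluate many policies from random trajectories, at a cost of order $K^h$ at depth $h$. This corresponds to $F=I$. Hu and Wager (2023) reduce the cost of importance sampling under a mixing assumption, which we do not make. Tang et al. (2020) and Farias et al. (2022) expand the value around the sampling policy, and the latter bound the bias by powers of the influence $\delta$. The family (4) is a complex version of that idea. Formula (2) identifies the best possible extrapolation, and Theorem 1 shows that no other method has a better planning exponent.

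**Comparison with population recovery:** The duality between linear estimators and two-point lower bounds is classical (Donoho, 1994). Moitra and Saks (2013), Polyanskiy et al. (2017) and De et al. (2017) analyze the resulting programs by complex analysis, in order to recover a distribution from erased or flipped bits. These works are the closest to ours in method. The weight $\phi$ is the device behind Carleman's formulas (see Aizenberg, 1993). The quantity $\Lambda(\theta)$ is a complex interpolation norm of the identity matrix (Calderón, 1964). Lemmas 9 and 10 adapt the duality theorem for that method and its comparison with the real method (Bergh and Löfström, 1976, Chapter 4). What we add is a pair of norms for which both the estimators and the hard environments multiply across time steps. This is why one transition determines the exponent for every noise model.

**Open questions:** (i) Can the factor $n^{o(1)}$ in the lower bound be made logarithmic? (ii) Does $\alpha$ have a closed form for slipping or for bounded influence? (iii) What is the exponent if the agent may restart from any state it has visited? Theorem 1 covers restarts from $x_0$ only. (iv) What is the optimal rate when the transitions are noisy and, in addition, few sequences are near-optimal?

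## Appendix. Proofs

There are six lemmas. Lemmas 6 and 7 give the upper bounds. Lemmas 8 and 9 produce a dual solution of (2) that can be multiplied across time steps. Lemma 10 extracts a real matrix from it, and Lemma 11 turns such matrices into hard environments. Theorems 2 and 3 then follow by comparing primal and dual solutions.

### A.1 Upper bounds

**Lemma 6** *The function $\Lambda$ is at least $1$, nondecreasing and upper semicontinuous. If $\lambda>\Lambda(\theta)$, there is a $(\theta,\lambda)$-design such that $\|F\|_0\le\lambda'$ on $\Gamma_0$ for some $\lambda'<\lambda$.*

**Proof:** By Cauchy–Schwarz, $|\sum_aF_{ba}|\le\|F\|_0\le\|F\|_1$. If $F(0)=I$, the function $\sum_aF_{ba}\in\mathcal H$ equals $1$ at $0$. By (H3), both $\log\|F\|_0$ and $\log\|F\|_1$ are integrable and the objective in (2) is at least $1$. For fixed $F$ the objective is therefore continuous and nondecreasing in $\theta$. Taking the infimum proves the first claim.

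Choose $F$ with objective below $\lambda$, and put $u=\|F\|_j$ on $\Gamma_j$. For small $\eta>0$ we have $\lambda':=\exp\int\log(u+\eta)<\lambda$. Multiply $F$ by the outer function of modulus $\lambda'/(u+\eta)$, which equals $1$ at $0$. The new function has $\|F\|_j\le\lambda'$ on $\Gamma_j$. Enumerate the positive rational probability vectors, and let $P(z)$ be the first one satisfying (5). ■

**Lemma 7** *Consider an episode of OLAC of length $h$, in an environment of $\mathcal E(\mathcal W)$. Let each $b_t$ be a measurable function of $x_0,\dots,x_{t-1}$, and let $\mu(b)$ be the mean of $Y_h$ under the policy that plays $b_t$ at step $t$. Then*

$$|\mathbb EZ(b)-\mu(b)|\le\lambda^{h-1}m^{-\theta/2},\qquad\mathbb EZ(b)^2\le K\lambda^{2(h-1)}m^{1-\theta}.$$

**Proof:** Write $\bar\nu(x,a)$ for the mean of $\nu(x,a)$, and $\mathbb E_a$ for expectation over the states when the fixed sequence $a$ is played. Define

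$$\Phi(z)=\sum_{a\in A^{h-1}}\mathbb E_a\Big[\bar\nu(x_{h-1},b_h)\prod_{t<h}F_{b_ta_t}(z)\Big].$$

This is a polynomial in the entries of $F(z)$, so $\Phi\in\mathcal H$. Since $F(0)=I$, we have $\Phi(0)=\mu(b)$.

Equivalently, $\Phi(z)$ is the iterated integral of $\bar\nu(x_{h-1},b_h)$ against the complex kernels $\sum_aF_{b_ta}(z)\,p(dx_t|x_{t-1},a)$, $t<h$. By (1), each kernel has total variation norm at most $N(F_{b_t}(z))$. Hence $|\Phi|\le\lambda^{h-1}$ on $\Gamma_0$.

The arc $\Gamma_1$ has measure $\theta$, and $\phi(0)=1$. Using (H1),

$$\mathbb EZ(b)=\mathrm{Re}\int_{\Gamma_1}\phi\Phi=\mu(b)-\mathrm{Re}\int_{\Gamma_0}\phi\Phi .$$

This gives the first bound.

For the second, use $\theta^2|\phi|^2Y_h^2\le m^{1-\theta}$ and take conditional expectations backwards in time. Given $z$ and the history before step $t$, the action $b_t$ is determined. Step $h$ contributes a factor $K$, and each earlier step contributes at most $\lambda^2$ by (5). ■

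**Proof of Theorem 4:** OLAC uses at most $JmH^2\le n$ steps. Fix $b\in A^h$. By Lemma 7 and Chebyshev's inequality, each group average is within $3\sqrt K\lambda^{h-1}m^{-\theta/2}$ of $\mu(b)$ with probability at least $3/4$. By Hoeffding's inequality, the median fails this bound with probability at most $e^{-J/8}$.

There are at most $2K^H$ sequences, so all the bounds hold with probability at least $1-1/n$. On that event,

$$\ell_n\le6\sqrt K\,m^{-\theta/2}\sum_{h\le H}\gamma^h\lambda^{h-1}+\frac{\gamma^{H+1}}{1-\gamma}.$$

It remains to use $\gamma^H\le1/n$, and the bound $\ell_n\le1/(1-\gamma)$ off the event. ■

**Proof of the upper bounds in Theorem 5:** Choose $\theta\ge2\alpha-1/\log n$ with $\gamma\Lambda(\theta)\le1$, and let $\lambda=(1+1/H)/\gamma$. The sum in Theorem 4 is at most $eH$, and $m=\Omega(n/\log^3n)$. This gives $O(n^{-\alpha}(\log n)^{5/2})$.

We now remove the knowledge of $\mathcal W$. The seminorms $N$, restricted to $\{v:\sum_a|v_a|\le1\}$, form a separable metric space under the uniform distance. Since $F$ is bounded, a design from Lemma 6 remains a design for all seminorms near the one it was built for. For fixed $(\theta,\lambda)$, countably many of these neighborhoods cover all seminorms with $\Lambda(\theta)<\lambda$. Hence there is one list of designs that contains a $(\theta,\lambda)$-design for $\mathcal W$, for every $\mathcal W$ and all rational $\theta,\lambda$ with $\lambda>\Lambda(\theta)$.

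The agent runs OLAC with the first $L=\lceil\log n\rceil$ designs, each with budget $\lfloor n/(2L)\rfloor$. This yields $L$ plans of a common length $H$. It plays each plan $k=\lfloor n/(2LH)\rfloor$ times and selects the one with the best average discounted return. The selection adds at most $2L/((1-\gamma)\sqrt k)=n^{-1/2+o(1)}$ to the expected loss of the best plan.

Fix $\mathcal W$ and rationals $0<\theta<2\alpha$ and $\lambda>1/\gamma$. By monotonicity, $\lambda>\Lambda(\theta)$. For large $n$ a corresponding design is among the first $L$. Theorem 4 then bounds the regret, uniformly over $\mathcal E(\mathcal W)$, by

$$n^{-\theta/2+\log(\gamma\lambda)/\log(1/\gamma)+o(1)}.$$

Let $\theta\uparrow2\alpha$ and $\lambda\downarrow1/\gamma$. ■

### A.2 Lower bound

Let $\mathcal B\subset\mathbb C^A$ be the set of functions $a\mapsto\int f\,dW_a$ with $W\in\mathcal W$ and $|f|\le1$. Let $\mathcal B_h\subset\mathbb C^{A^h}$ be the closed convex hull of the products $g_1\otimes\cdots\otimes g_h$ with $g_t\in\mathcal B$, and let $\mathcal B_0$ be the closed unit disc. Put

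$$|g|_*=\inf\{s>0:g\in s\mathcal B_h\}.$$

This is a norm on the span of $\mathcal B_h$ and is infinite elsewhere. It is invariant under conjugation and is at least $\max_a|g(a)|$. For $h=1$, the bipolar theorem gives $|g|_*=\sup\{|\sum_av_ag(a)|:N(v)\le1\}$.

For a matrix $G$ indexed by $A^h\times A^h$, define

$$\|G\|_0^*=\sum_b|G_b|_*,\qquad\|G\|_1^*=\max_P\sum_b\Big(\sum_aP_a|G_{ba}|^2\Big)^{1/2},$$

where $P$ ranges over probability vectors on $A^h$. Note that $\|\cdot\|_1$ is a norm, because $|v|^2/p$ is jointly convex in $(v,p)$. For $h=1$, optimizing row by row shows that $\|\cdot\|_j^*$ is dual to $\|\cdot\|_j$ under $\langle F,G\rangle=\sum_{b,a}F_{ba}G_{ba}$.

**Lemma 8** *For $j=0,1$, we have $\|G\otimes G'\|_j^*\le\|G\|_j^*\|G'\|_j^*$ whenever both factors are finite. Moreover,*

$$|\mathrm{tr}\,G|\le\|G\|_0^*,\qquad|\mathrm{tr}\,G|\le K^{h/2}\|G\|_1^*. \tag{6}$$

**Proof:** The case $j=0$ holds because the product of an element of $\mathcal B_h$ and an element of $\mathcal B_{h'}$ lies in $\mathcal B_{h+h'}$.

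For $j=1$, let $P$ be a law on $A^h\times A^{h'}$ with first marginal $P^1$. For fixed $b$, the weights $a'\mapsto\sum_aP_{aa'}|G_{ba}|^2$ have total mass $\sum_aP^1_a|G_{ba}|^2$. Therefore

$$\sum_{b'}\Big(\sum_{a,a'}P_{aa'}|G_{ba}|^2|G'_{b'a'}|^2\Big)^{1/2}\le\|G'\|_1^*\Big(\sum_aP_a^1|G_{ba}|^2\Big)^{1/2}.$$

Now sum over $b$. For (6), use $|G_{bb}|\le|G_b|_*$ and the uniform $P$, respectively. ■

**Lemma 9** *For each $\theta\in(0,1)$ there is $G\in\mathcal H^{A\times A}$ with $\mathrm{tr}\,G(0)=\Lambda(\theta)$ and $\|G\|_j^*\le1$ on $\Gamma_j$, $j=0,1$. Conversely, let $G\in\mathcal H^{A\times A}$ have $\mathrm{tr}\,G(0)\neq0$ and $\|G\|_j^*$ bounded on $\Gamma_j$. Then*

$$\log\Lambda(\theta)\ge\log|\mathrm{tr}\,G(0)|-\int_{\Gamma_0}\log\|G\|_0^*-\int_{\Gamma_1}\log\|G\|_1^*. \tag{7}$$

**Proof:** On integrable matrix functions, consider the seminorm

$$q(F)=\int_{\Gamma_0}\|F\|_0+\int_{\Gamma_1}\|F\|_1.$$

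On the subspace of those $F\in\mathcal H^{A\times A}$ for which $F(0)=cI$ with $c\in\mathbb C$, put $\mathcal L(F)=c\Lambda(\theta)$. Jensen's inequality and (2) give $|\mathcal L|\le q$ there. The Hahn–Banach theorem extends $\mathcal L$ to all integrable $F$ with the same bound. As $q$ is continuous on $L^1$, we have $\mathcal L(F)=\int\langle F,G\rangle$ for a bounded measurable $G$.

Let $E$ be a constant matrix. Testing on $z^kE$, $k\ge1$, shows by (H1) that $G\in\mathcal H^{A\times A}$. Testing on $I$ gives $\mathrm{tr}\,G(0)=\Lambda(\theta)$. Testing on $E$ times indicators of subsets of $\Gamma_j$ gives $|\langle E,G\rangle|\le\|E\|_j$ on $\Gamma_j$. Letting $E$ run through a countable dense set yields $\|G\|_j^*\le1$ on $\Gamma_j$.

For the converse, let $F$ be a competitor in (2). Apply (H3) to $\langle F,G\rangle$, which equals $\mathrm{tr}\,G(0)$ at $0$ and has modulus at most $\|F\|_j\|G\|_j^*$ on $\Gamma_j$. ■

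The function $G$ satisfies its two bounds at different points of the circle. The next lemma, the key step, finds one matrix that is controlled in both norms.

**Lemma 10** *Suppose $\gamma\Lambda(\theta)>1$. Then there are $h\ge1$, $s\in(0,1)$ and a real matrix $D$ indexed by $A^h\times A^h$ such that*

$$\|D\|_0^*\le1,\qquad\|D\|_1^*\le s,\qquad\gamma^h\,\mathrm{tr}\,D\ge s^\theta .$$

**Proof:** Take $G$ from Lemma 9. Let $\psi$ be the outer function of modulus $e^\theta$ on $\Gamma_0$ and $e^{\theta-1}$ on $\Gamma_1$, so that $\psi(0)=1$. For $k\ge0$ put

$$U_k=\int_{\Gamma_0}\psi^kG^{\otimes h},\qquad U'_k=\int_{\Gamma_1}\psi^kG^{\otimes h}.$$

By (H1), $U_k+U'_k=G(0)^{\otimes h}$ for every $k$. By Lemma 8, $\|U_k\|_0^*\le e^{k\theta}$ and $\|U'_k\|_1^*\le e^{k\theta-k}$. Hence the matrix $D_k=U_k-U_{k-1}=U'_{k-1}-U'_k$ satisfies

$$\|D_k\|_0^*\le2e^{k\theta},\qquad\|D_k\|_1^*\le4e^{k\theta-k}.$$

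Let $L=\lceil h\log K/(2-2\theta)\rceil$. By (6), the traces of $U_0$ and $U'_L$ have modulus at most $1$. Since

$$G(0)^{\otimes h}=U_0+\sum_{k=1}^LD_k+U'_L,$$

some $k\in\{1,\dots,L\}$ has $\mathrm{Re}\,\mathrm{tr}\,D_k\ge(\Lambda(\theta)^h-2)/L$. For large $h$ this is at least $4\gamma^{-h}$. Take $D=\frac14e^{-k\theta}\mathrm{Re}\,D_k$ and $s=e^{-k}$. Passing to the real part increases neither norm. ■

**Lemma 11** *Let $h\ge0$, and let $D$ be a real matrix indexed by $A^h\times A^h$, with $\mathrm{tr}\,D>0$ and $\|D\|_0^*<\infty$. Every agent satisfies*

$$\sup_{\mathcal E(\mathcal W)}\mathbb Er_n\ge\frac{d\,\gamma^{h+2}}{32}\cdot\frac{\mathrm{tr}\,D}{\|D\|_0^*+\sqrt n\,\|D\|_1^*}.$$

**Proof:** Let $g$ be a real function on $A^h$ with $|g|_*\le1/2$ and $\bar g:=\max g>0$. In finite dimension, a symmetric convex set contains one half of its closure. So $g$ is a finite convex combination

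$$g(a)=\sum_i\pi_i\prod_{t=1}^h\int f_{it}\,dW^{it}_{a_t},\qquad W^{it}\in\mathcal W,\quad|f_{it}|\le1 .$$

We build two environments, called $+$ and $-$. The first transition draws $w_0\sim W^0_{a_1}$ and, independently, an index $i\sim\pi$. For $1\le t\le h$, transition $t+1$ draws $w_t\sim W^{it}_{a_{t+1}}$. The state records everything drawn so far, and transition $h+2$ leads to an absorbing state. All rewards vanish except $Y_{h+2}$, which is Bernoulli with parameter

$$\frac12+\frac\chi4\,\mathrm{Re}\prod_{t=1}^hf_{it}(w_t).$$

Here $\chi=\mathbb 1\{w_0\in S\}$ in environment $+$, and $\chi=\mathbb 1\{w_0\notin S\}$ in environment $-$. Both lie in $\mathcal E(\mathcal W)$. For $a\in A^{h+2}$,

$$\mu^+(a)=\tfrac12+\tfrac14\omega_{a_1}g(a_{2:h+1}),\qquad\mu^-(a)=\tfrac12+\tfrac14(1-\omega_{a_1})\,g(a_{2:h+1}).$$

The earlier rewards of an episode reveal nothing, so given everything the agent knows, $Y_{h+2}$ is Bernoulli with mean $\mu^\pm(a)$. The regrets of any fixed recommendation in the two environments are nonnegative and sum to $\varrho=d\gamma^{h+2}\bar g/4$.

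Let $\mathbb P_0$ be the law of the interaction when $Y_{h+2}$ is a fair coin. Let $T(a)$ be the expected number, under $\mathbb P_0$, of episodes that reach step $h+2$ and play $a$ at steps $2$ to $h+1$. These numbers do not depend on $g$, and their sum is at most $n$.

For $|x|\le1/4$, the Kullback–Leibler divergence of Bernoulli$(\frac12)$ from Bernoulli$(\frac12+x)$ is at most $8x^2/3$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_\pm)\le\frac16\sum_aT(a)g(a)^2$. Suppose that $\sum_aT(a)g(a)^2\le1/4$. By Pinsker's inequality, $\mathbb P_+$ and $\mathbb P_-$ are then within $1/4$ of $\mathbb P_0$ in total variation. Thus $\mathbb E_+r_n+\mathbb E_-r_n\ge\varrho/2$, and

$$\sup_{\mathcal E(\mathcal W)}\mathbb Er_n\ge d\gamma^{h+2}\bar g/16. \tag{8}$$

It remains to choose $g$. Put $c_b=|D_b|_*+(\sum_aT(a)D_{ba}^2)^{1/2}$, so that $\sum_bc_b\le\|D\|_0^*+\sqrt n\|D\|_1^*$. Rows with $c_b=0$ vanish. Hence some $b$ with $c_b>0$ has $D_{bb}/c_b\ge\mathrm{tr}\,D/\sum_{b'}c_{b'}$. The function $g=D_b/(2c_b)$ meets all the requirements, and $\bar g\ge D_{bb}/(2c_b)$. Substitute this into (8). ■

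**Proof of Theorem 1:** Lemma 11 with $h=0$ and $D=1$ gives the bound $d\gamma^2/(64\sqrt n)$. This settles the case $\alpha'\ge1/2$.

Otherwise let $\theta=2\alpha'$. By (3), $\gamma\Lambda(\theta)>1$, so Lemma 10 provides $h$, $s$ and $D$. Let $j\ge0$ be the least integer with $s^j\le n^{-1/2}$. Applying Lemmas 8 and 11 to $D^{\otimes j}$ gives

$$\sup_{\mathcal E(\mathcal W)}\mathbb Er_n\ge\frac{d\gamma^2}{64}(\gamma^h\,\mathrm{tr}\,D)^j\ge\frac{d\gamma^2}{64}s^{j\theta}\ge\frac{d\gamma^2s^\theta}{64}\,n^{-\alpha'}.$$

For agents that see the states, we use labels that almost never repeat, as in lower bounds for rich observations (e.g. Sekhari et al., 2021). Embed the state space in $[0,1)$ and fix $\zeta_1,\dots,\zeta_L\in[0,1)$. Give the initial state a special label. Represent each newly drawn state $x$ by the pair $(l,\ x+\zeta_l\bmod1)$, where $l$ is a fresh uniform element of $\{1,\dots,L\}$. The pair determines $x$. So for each $\zeta$ we obtain an environment of $\mathcal E(\mathcal W)$ with the same function $\mu$.

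Now draw the $\zeta_l$ independently and uniformly. Until an index repeats, which has probability at most $n^2/L$, the labels can be coupled with independent uniform pairs. An agent that sees only rewards can generate such pairs itself. The bound above therefore holds up to an error $n^2/(L(1-\gamma))$. Let $L\to\infty$. ■

Together with Section A.1, this proves Theorem 5.

### A.3 Evaluation of the exponent

**Proof of Theorem 2:** Write $c=c_{\mathcal W}$, and suppose first that $c>0$. Every matrix satisfies

$$\|F\|_0\ge c\max_b|F_{bb}|\ge\frac{c\,|\mathrm{tr}\,F|}K,\qquad\|F\|_1\ge\Big(\sum_b|F_{bb}|^2\Big)^{1/2}\ge\frac{|\mathrm{tr}\,F|}{\sqrt K}.$$

Applying (H3) to $\mathrm{tr}\,F$, which equals $K$ at $0$, gives $\Lambda(\theta)\ge c^{1-\theta}K^{\theta/2}$. The stated upper bound on $\alpha$ follows. For $c=1$ it gives $\alpha=\alpha_0$.

Conversely, assume $\alpha=\alpha_0$. Let $\theta=2\alpha_0<1$, so that $\gamma K^{\theta/2}=1$. If $\Lambda(\theta)<K^{\theta/2}$, upper semicontinuity would give $\alpha>\alpha_0$. Hence $\Lambda(\theta)=K^{\theta/2}$.

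Take $G$ from Lemma 9. By (6), $|\mathrm{tr}\,G|\le1$ on $\Gamma_0$ and $|\mathrm{tr}\,G|\le\sqrt K$ on $\Gamma_1$. Since $\mathrm{tr}\,G(0)=K^{\theta/2}$, (H3) forces equality in both bounds.

On $\Gamma_1$, the uniform $P$ gives

$$\sum_b\Big(\sum_a|G_{ba}|^2\Big)^{1/2}\le\sqrt K=|\mathrm{tr}\,G|.$$

So $G$ is diagonal there, and $\sum_b|G_{bb}|=\sqrt K$. Taking $P_b$ proportional to $|G_{bb}|^2$ gives $\sum_b|G_{bb}|^2\le1$. By the equality case of Cauchy–Schwarz, $|G_{bb}|=K^{-1/2}$ on $\Gamma_1$ for all $b$.

By (H3), the off-diagonal entries of $G$ therefore vanish identically, and the diagonal entries are nonzero almost everywhere on the circle. On $\Gamma_0$ we obtain

$$1=|\mathrm{tr}\,G|\le\sum_b|G_{bb}|\le\sum_b|G_{bb}|\,|e_b|_*=\|G\|_0^*\le1 .$$

Thus $|e_b|_*=1$ for every $b$. This means that $|v_b|\le N(v)$ for all $v$ and $b$, so $c=1$. ■

**Proof of Theorem 3:** We show that for fixed $s>0$ and $\theta=s/\log(1/\Delta)$,

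$$\log\Lambda(\theta)=\tfrac14\Delta R^2(e^s-1)+o(\Delta). \tag{9}$$

The theorem follows, because $\Lambda$ is nondecreasing and $\log1/\gamma=\beta\Delta$.

Translating all the $u_a$ does not change $N$, so we center their smallest enclosing ball at $0$. The center of this ball lies in the convex hull of the points on its boundary. Hence there is a probability vector $Q$, supported on $\{a:|u_a|=R\}$, with $\sum_aQ_au_a=0$.

Let $\tau$ be the outer function of modulus $\sqrt\Delta$ on $\Gamma_1$ and $\sigma$ on $\Gamma_0$, where $\sigma^2=e^{s/(1-\theta)}$. Then $\tau(0)=1$ and $\sigma^2\to e^s$. By (H1), $\int\tau^2=1$, so $\int(\mathrm{Im}\,\tau)^2=\frac12(\int|\tau|^2-1)$. Therefore

$$\int_{\Gamma_0}(\mathrm{Im}\,\tau)^2\longrightarrow\tfrac12(e^s-1). \tag{10}$$

*Upper bound.* Fix $\eta\in(0,1)$ and let $P_a=(1-\eta)Q_a+\eta/K$. Then $\bar u=\sum_aP_au_a$ has norm at most $\eta R$. Take $F$ as in (4). On $\Gamma_1$ we have $\log\|F\|_1\le O(\Delta)$, which contributes at most $o(\Delta)$ because $\theta\to0$.

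Let $\bar W=\sum_aP_aW_a$ and $X_b=dW_b/d\bar W-1$, so that $N(F_b)=\int|1+\tau X_b|\,d\bar W$. Expanding the Gaussian densities gives, for a constant $C$,

$$X_b(w)=\sqrt\Delta\,\langle u_b-\bar u,w\rangle+O(\Delta e^{C|w|}).$$

Under $\bar W$, the variable $X_b$ has mean $0$, second moment $\Delta|u_b-\bar u|^2+o(\Delta)$, and third absolute moment $O(\Delta^{3/2})$.

Every complex $y$ satisfies

$$|1+y|\le1+\mathrm{Re}\,y+\tfrac12(\mathrm{Im}\,y)^2+8|y|^3 .$$

For $|y|\le1/2$ this follows from $|1+y|\le1+\mathrm{Re}\,y+(\mathrm{Im}\,y)^2/(2+2\,\mathrm{Re}\,y)$. For $|y|>1/2$ it follows from the triangle inequality. Hence, uniformly on $\Gamma_0$,

$$\log\|F\|_0\le\tfrac12\Delta(1+\eta)^2R^2(\mathrm{Im}\,\tau)^2+o(\Delta).$$

Integrate using (10), and then let $\eta\to0$.

*Lower bound.* Let $\psi=\frac12(\sigma^2/\tau-\tau)\in\mathcal H$. Then $\psi=-i\,\mathrm{Im}\,\tau$ on $\Gamma_0$, $|\psi|=O(\Delta^{-1/2})$ on $\Gamma_1$, and $\psi(0)=\frac12(\sigma^2-1)$. Define

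$$G_{ba}=Q_b\exp(\Delta\psi\langle u_b,u_a\rangle),\qquad\text{so that}\qquad\log\mathrm{tr}\,G(0)=\tfrac12\Delta R^2(\sigma^2-1).$$

At a point of $\Gamma_0$, the function $f(w)=\exp(\sqrt\Delta\,\psi\langle u_b,w\rangle)$ has modulus $1$, and

$$\int f\,dW_a=\exp\big(\Delta\psi\langle u_b,u_a\rangle-\tfrac12\Delta|u_b|^2(\mathrm{Im}\,\tau)^2\big).$$

Hence $\log\|G\|_0^*\le\frac12\Delta R^2(\mathrm{Im}\,\tau)^2$ on $\Gamma_0$. On $\Gamma_1$, Cauchy–Schwarz gives

$$(\|G\|_1^*)^2\le\max_a\sum_bQ_b\exp\big(2\Delta\,\mathrm{Re}\,\psi\,\langle u_b,u_a\rangle\big)=1+O(\Delta),$$

since the linear term vanishes by $\sum_bQ_bu_b=0$. Now (7) and (10) give

$$\log\Lambda(\theta)\ge\tfrac12\Delta R^2(e^s-1)-\tfrac14\Delta R^2(e^s-1)-o(\Delta),$$

which completes the proof of (9). ■
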